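\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb E}
\def\R{\mathbb R}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{\Large\textbf{The Limiting Minimax Risk for the $R^2$ of a Primary Modality
in Balanced Discrete Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic summary of a multimodal regression $Y=f_0(X)+g_0(Z)+U$ is the share $R^2$ of the
outcome variance attributed to the primary modality $X$. Dai and Li (2021) infer it from a
confidence band for $f_0$. We determine how well $R^2$ can be estimated from $N$ observations
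when $f_0$ cannot be. We take $X$ and $Z$ uniform on $d$ and $M$ levels, with $d\to\infty$ and
$d(\log d)^2\le N$. Their dependence is unknown, with maximal correlation at most $\rho<1$, and
$Y$ has light tails and variance at most one. The answer is governed by $m=N^2/M$, which counts
the ties in $Z$. If the noise variance $\sigma^2>0$ is known and
$d^{1-1/n}\ll m\ll d^{1-1/(n+1)}$ for an integer $n\ge1$, the minimax absolute error converges to
\[
\frac{(1-\sigma^2)\rho^2}{2(1-\rho^2)}\left(\frac{\rho}{1+\sqrt{1-\rho^2}}\right)^{2n}.
\]
We also identify the limit when only a positive lower bound on the noise variance is known. If
the $\chi^2$-dependence between the modalities is bounded and $m=d/(\log d)^\kappa$, $\kappa>0$,
the minimax error is $d^{-1/(2+\kappa)+o(1)}$. In all these regimes, $f_0$ has no uniformly
consistent estimator.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
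\section{Introduction}

Multimodal studies record several kinds of measurements on each subject, and often ask how much
of the variation in an outcome is due to one of them. \citet{DaiLi} formalize this question with
the additive model $Y=f_0(X)+g_0(Z)+U$, where $X$ is the primary modality and $Z$ collects the
auxiliary ones. They measure the contribution of $X$ by $R^2=1-\E\{Y-f_0(X)\}^2/\Var(Y)$, and use
it to summarize the effect of cortical thickness on cognition.

Our motivation is to learn how far inference on this quantity can be extended. The interval of
\citet[Corollary 2]{DaiLi} is derived from a confidence band for $f_0$, and assumes that $g_0$
and the other nuisance functions are estimated faster than $N^{-1/4}$. A rich auxiliary modality
may leave $g_0$ impossible to estimate at all. Two difficulties then arise. First, the modalities
are dependent, so regressing $Y$ on $X$ alone gives the wrong function. Second, although $g_0$
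cancels between subjects who share a value of $Z$, such ties may be too few to determine $f_0$.

In this article we find the limits of estimating $R^2$ in this situation, for discrete
modalities that are uniform on $d$ and $M$ levels and have unknown dependence. The expected
number of ordered ties in $Z$ is about $m=N^2/M$, and we study $m\le d$. Under the conditions of
Section~\ref{sec:model}, we obtain three results. First, when the maximal correlation is bounded
away from one, the limiting minimax risk is a staircase in $\log m/\log d$. For known noise
variance it drops at $0,1/2,2/3,3/4,\ldots$, and we give every step in closed form. Uniform
consistency is possible exactly when $m=d^{1-o(1)}$. Second, when the $\chi^2$-dependence is also
bounded and $m=d/(\log d)^\kappa$, the minimax risk is polynomially small, with exponent
$1/(2+\kappa)$. Third, whenever $m=o(d)$, the function $f_0$ cannot be estimated consistently. So
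$R^2$ can be learned at a polynomial rate in a regime where no honest band for $f_0$ shrinks.

These results differ from the existing theory of additive models, which studies recovery of a
component when the nuisance can be estimated or well approximated \citep{Wahl,GeerMuro}. They
also differ from structure-agnostic lower bounds, which take the accuracy of the nuisance
estimates as given \citep{JinSyrgkanis}. Our discrete model is the two-way fixed effects model of
\citet{AKM}, with firms in the role of $X$ and workers in the role of $Z$. There,
\citet{Jochmans} and \citet{KSS} give guarantees for effects and variance components on connected
sets of levels, and \citet{HeRobin} study ridge estimation on sparse networks. When $m=o(d)$,
almost every primary level is connected to no other. We are not aware of earlier minimax results
for the variance decomposition in this regime.

Relatedly, our tools have a substantial history. The closest work is \citet{KongValiant}, who
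estimate the total explained variance of a linear model from fewer observations than covariates.
They combine chain $U$-statistics with polynomial approximation, and find sample sizes of the
form $d^{1-1/k}$. Our first estimator follows their strategy. What we add is the treatment of one
component under confounding by another, and lower bounds that match in the constant on every
step. Chain statistics also appear in higher-order influence functions \citep{Robins}, and
\citet{Shimer} use short chains in worker--firm data. Close pairs are a standard device for
estimating a residual variance; see \citet{Aronow} and \citet{Dobriban} for recent results. Our
lower bounds use the duality between approximation and moment matching
\citep{LNS,CaiLow,WuYang}, and the comparison of a sparse graph having hidden labels with a
Markov field on a tree \citep{MNS}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:est} constructs the estimators.
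Section~\ref{sec:limits} states the minimax results. Section~\ref{sec:comp} compares alternative
methods, and Section~\ref{sec:disc} discusses the scope. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
\label{sec:model}

Let $X\in[d]=\{1,\ldots,d\}$ and $Z\in[M]$. For instance, $X$ may consist of $p$ features with
$s+1$ levels each, so that $d=(s+1)^p$ is the dimension of the tensor product basis in
\citet{DaiLi}. We observe $N$ independent copies $O_i=(X_i,Z_i,Y_i)$ from a law $P$ under which
\begin{equation}\label{eq:model}
Y=f_0(X)+g_0(Z)+U,\qquad \E g_0(Z)=0,\qquad \E U=0,
\end{equation}
and $U$ is independent of $(X,Z)$. The intercept is thus part of $f_0$. The target is
\[
R^2=R^2(P)=1-\frac{\E\{Y-f_0(X)\}^2}{\Var(Y)},
\]
which can be negative when the modalities are dependent.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and
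$\Pi_X,\Pi_Z$ for the conditional expectations given $X$ and $Z$. Let $A$ be the restriction of
$\Pi_Z\Pi_X$ to the centered functions of $Z$. It is self-adjoint, and its eigenvalues
$\xi_i\ge0$ are the squared canonical correlations between the modalities. The maximal
correlation and the $\chi^2$-dependence are
\[
\rho(P)=\max_i\xi_i^{1/2},\qquad
\chi^2(P)=\sum_i\xi_i=\sum_{x,z}\frac{P(X=x,Z=z)^2}{P(X=x)P(Z=z)}-1 .
\]

Fix $\rho,\sigma\in(0,1)$ and $B>0$. We use the following conditions.
\begin{enumerate}
\item[(C1)] $X$ and $Z$ are uniformly distributed, and $\rho(P)\le\rho$.
\item[(C2)] $\Var(Y)\le1$ and $\E e^{|Y|}\le4$.
\item[(C3)] $\Var(U)=\sigma^2$.
\item[(C3$'$)] $\Var(U)\ge\sigma^2$.
\item[(C4)] $\chi^2(P)\le B$.
\end{enumerate}
The correlation bound in (C1) makes \eqref{eq:model} identifiable. It is the angle condition of
\citet{Wahl}, and (C4) is the Hilbert--Schmidt condition there. Condition (C2) fixes the scale and
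the tails. Let $\Pcal$ be the class of laws satisfying (C1) to (C3). Let $\Pcal'$ be the larger
class with (C3$'$) in place of (C3), in which the noise variance is unknown. Adding (C4) gives the
classes $\Pcal_B$ and $\Pcal'_B$. The minimax risk over a class $\mathcal C$ is
\[
\Rcal(\mathcal C)=\inf_{\widehat R^2}\ \sup_{P\in\mathcal C}\E_P\big|\widehat R^2-R^2(P)\big| .
\]

All limits are taken along sequences $(d,M,N)$ such that
\begin{equation}\label{eq:regime}
d\to\infty,\qquad d(\log d)^2\le N,\qquad \lambda:=\frac dm=\frac{dM}{N^2}\ge1 .
\end{equation}
Hence the regression of $Y$ on $X$ alone is easy to estimate. On the other hand,
$M\ge N(\log d)^2$, so most auxiliary levels are never observed. The letter $C$ denotes constants
that depend only on $(\rho,\sigma,B)$, unless stated otherwise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation by Chain Moments}
\label{sec:est}

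We first express $R^2$ through a measure on the spectrum of $A$. We then estimate moments of this
measure from chains of ties.

\subsection{Spectral representation}

A \emph{word} $w=w_1\cdots w_{k-1}$ is a nonempty alternating string of the letters $X$ and $Z$.
Its chain moment is $\mu(w)=\langle Y,\Pi_{w_1}\cdots\Pi_{w_{k-1}}Y\rangle$. Let
$w^{(j)}=Z(XZ)^j$, which has $j+1$ letters $Z$, and put
\begin{equation}\label{eq:aj}
a_j=\mu(w^{(j)})-2\mu(Xw^{(j)})+\mu(Xw^{(j)}X),\qquad j\ge0 .
\end{equation}
Also let $v=\Var(Y)$, $v_X=\|Y-\Pi_XY\|^2=\E Y^2-\mu(X)$, and $\Gamma=\|\Pi_Xg_0\|^2$. The
quantity $\Gamma$ is the squared bias of the regression of $Y$ on $X$ alone. Finally, define
\[
\psi(u)=\frac{u}{1-u}\quad(0\le u<1),\qquad \psi(1)=0 .
\]

\begin{proposition}\label{prop:spec}
Suppose (C1) and (C2) hold. Let $\{e_i\}$ be an orthonormal eigenbasis of $A$, and let $\nu_P$
put mass $(1-\xi_i)\langle g_0,e_i\rangle^2$ at $\xi_i$ for each $i$. Then $\nu_P$ has total mass
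$v_X-\Var(U)$, and
\[
R^2=1-\frac{v_X+\Gamma}{v},\qquad \Gamma=\int\psi\,d\nu_P,\qquad
a_j=\int(1-u)u^j\,d\nu_P(u).
\]
\end{proposition}

So the hard part of $R^2$ is the integral of $\psi$ against a measure that we see through its
moments. Under (C4), few eigenvalues can be large, and the first moments determine this integral
with an error that decays faster than geometrically.

\begin{proposition}\label{prop:stable}
For any $P,P'\in\Pcal'_B$ and any integer $n\ge2$,
\[
|\Gamma(P)-\Gamma(P')|\le C\Big\{n\sum_{j<n}|a_j(P)-a_j(P')|+e^{4Bn}n^{1-n}\Big\}.
\]
\end{proposition}

\subsection{Estimation procedure}

The procedure has three steps. In the first step, we estimate the chain moments. Let
$\ell_X(O_i,O_j)=d\,1\{X_i=X_j\}$ and $\ell_Z(O_i,O_j)=M\,1\{Z_i=Z_j\}$, and let
$Y^\tau=Y1\{|Y|\le\tau\}$. For a word with $k-1$ letters, set
\[
\widehat\mu(w)=\frac{1}{(N)_k}\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}
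Y^\tau_{i_1}Y^\tau_{i_k}\prod_{l=1}^{k-1}\ell_{w_l}(O_{i_l},O_{i_{l+1}}),
\]
where $(N)_k=N(N-1)\cdots(N-k+1)$. Substituting in \eqref{eq:aj} gives $\widehat a_j$. Let
$\widehat v_X=N^{-1}\sum_iY_i^2-\widehat\mu(X)$, and let $\widehat v$ be the larger of $\sigma^2$
and the sample variance.

\begin{proposition}\label{prop:var}
Suppose (C1), (C2) and \eqref{eq:regime} hold. Let $w$ have $k-1$ letters, at most $n$ of which
are $Z$, and let $2k\le N$. Then $|\E\widehat\mu(w)-\mu(w)|\le Ce^{-\tau/4}$ and
\[
\Var\widehat\mu(w)\le2^k\tau^4\Big\{2k^3+(k+1)^k\,\frac{1+\chi^2(P)}{d}\Big\}\frac{\lambda^n}{d}.
\]
Moreover, $1+\chi^2(P)\le d$.
\end{proposition}

In the second step, we estimate $\Gamma$. Let $\Omega=[0,\rho^2]$ for the class $\Pcal$, and
$\Omega=[0,\rho^2]\cup\{1\}$ for $\Pcal'$. Let $p$ attain
\[
E_n(\Omega)=\min_{\deg p\le n}\ \max_{u\in\Omega}|\psi(u)-p(u)|,
\]
write $p(u)=p(1)+(1-u)\sum_{j<n}p_ju^j$, and take
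\begin{equation}\label{eq:poly}
\widehat\Gamma=p(1)(\widehat v_X-\sigma^2)+\sum_{j<n}p_j\widehat a_j .
\end{equation}
Under (C4) we use a minimum distance rule instead:
\begin{equation}\label{eq:md}
\widehat\Gamma=\Gamma(\widehat P),\quad\text{where $\widehat P\in\Pcal'_B$ minimizes }
\sum_{j<n}|\widehat a_j-a_j(\widehat P)|\text{ to within }1/d .
\end{equation}
A measurable choice exists, because it suffices to search a countable set of laws whose moment
vectors are dense among those of $\Pcal'_B$.

In the third step, we let $\widehat R^2$ be the projection of
$1-(\widehat v_X+\widehat\Gamma)/\widehat v$ onto $[-\rho^2/(1-\rho^2),1]$. This interval contains
$R^2$ by Proposition~\ref{prop:spec}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits of Statistical Inference}
\label{sec:limits}

\subsection{Inference of $R^2$ under bounded maximal correlation}

For $n\ge0$, define
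\[
q=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad
\varepsilon_n=\frac{(1-\sigma^2)\rho^2}{2(1-\rho^2)}\,q^{2n},\qquad
\varepsilon_n'=(1-\sigma^2)E_n\big([0,\rho^2]\cup\{1\}\big).
\]

\begin{theorem}\label{thm:stair}
Suppose \eqref{eq:regime} holds, and fix an integer $n\ge0$.
\begin{enumerate}
\item[(a)] If $\lambda^n/d\to0$, the estimator based on \eqref{eq:poly}, with $\tau\to\infty$ and
$\tau^4\lambda^n/d\to0$, satisfies
$\limsup\sup_{P\in\Pcal}\E_P|\widehat R^2-R^2|\le\varepsilon_n$.
\item[(b)] If $\lambda^{n+1}/d\to\infty$, then $\liminf\Rcal(\Pcal)\ge\varepsilon_n$.
\end{enumerate}
Consequently, $\Rcal(\Pcal)\to\varepsilon_0$ if $m\to0$, and for $n\ge1$,
\begin{equation}\label{eq:window}
\Rcal(\Pcal)\to\varepsilon_n\qquad\text{if}\qquad d^{1-1/n}\ll m\ll d^{1-1/(n+1)} .
\end{equation}
The same statements hold for $\Pcal'$ with $\varepsilon'_n$ in place of $\varepsilon_n$, and
$\varepsilon_n\le\varepsilon_n'\le C(n+1)\varepsilon_n$.
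\end{theorem}

Two comments help to interpret this theorem. First, the sample contains about $d\lambda^{-j}$
chains with $j$ ties in $Z$. In the range \eqref{eq:window}, chains with $n$ ties are abundant and
longer ones are absent. The sample also contains branching trees and higher moments of the
outcomes, and part (b) shows that none of this improves even the constant. The least favorable
laws attach hidden Gaussian labels to the levels, which makes the outcomes on every tree jointly
Gaussian with covariances $a_j$.

Second, the steps fall quickly even under strong dependence. For $\rho=0.8$ and $\sigma^2=1/2$,
we have $\varepsilon_n=(4/9)4^{-n}$. The limiting risk is about $0.44$ without ties, $0.11$ for
$1\ll m\ll d^{1/2}$, $0.028$ for $d^{1/2}\ll m\ll d^{2/3}$, and $0.007$ for
$d^{2/3}\ll m\ll d^{3/4}$.

\begin{corollary}\label{cor:ci}
Suppose \eqref{eq:regime} holds.
\begin{enumerate}
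\item[(a)] For each of $\Pcal,\Pcal',\Pcal_B,\Pcal'_B$, the minimax risk tends to zero if and only
if $m=d^{1-o(1)}$.
\item[(b)] Let $0<\alpha<1/2$, and let $m$ be in the range \eqref{eq:window}. Consider intervals
for $R^2$ whose length is at most a constant and whose coverage is at least $1-\alpha-o(1)$
uniformly over $\Pcal$. The infimum of the possible constants is $2\varepsilon_n$. Over $\Pcal'$,
it is $2\varepsilon'_n$.
\end{enumerate}
\end{corollary}

\subsection{Inference of $R^2$ under bounded $\chi^2$-dependence}

We next look inside the consistent regime, where $m$ falls short of $d$ by a power of $\log d$.

\begin{theorem}\label{thm:rate}
Suppose \eqref{eq:regime} holds and $m=d/(\log d)^{\kappa+o(1)}$ for a constant $\kappa>0$. Then
\[
\Rcal(\Pcal_B)=d^{-1/(2+\kappa)+o(1)}\qquad\text{and}\qquad
\Rcal(\Pcal'_B)=d^{-1/(2+\kappa)+o(1)} .
\]
The exponent is attained by the estimator based on \eqref{eq:md}, with $\tau=4\log d$ and $n$ the
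least positive integer such that $(n^2\lambda)^n\ge d$.
\end{theorem}

The exponent does not depend on $\rho$, $\sigma$ or $B$, and it approaches $1/2$ as
$\kappa\downarrow0$. It balances the noise $(\lambda^n/d)^{1/2}$ of the longest chain against the
remainder of order roughly $n^{-n}$ in Proposition~\ref{prop:stable}.

\subsection{Inference of the primary function $f_0$}

The ties that make $R^2$ estimable do not help with $f_0$ in the worst case. Let
$\widehat f_{\mathrm{UR}}(x)=(d/N)\sum_iY_i1\{X_i=x\}$ be the uni-modality regression, which
ignores $Z$.

\begin{theorem}\label{thm:f}
Suppose \eqref{eq:regime} holds and $m=o(d)$.
\begin{enumerate}
\item[(a)] Over both $\Pcal$ and $\Pcal'$,
$\inf_{\widehat f}\sup_P\E_P\|\widehat f-f_0\|^2\to(1-\sigma^2)\rho^2/(1-\rho^2)$, and
$\widehat f_{\mathrm{UR}}$ attains this limit.
\item[(b)] There is a constant $c_0>0$ such that every sequence of estimators satisfies
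$\sup_{P\in\Pcal_B}P^{\otimes N}(\|\widehat f-f_0\|^2\ge c_0)\to1$.
\end{enumerate}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with Alternative Methods}
\label{sec:comp}

\subsection{Uni-modality regression}

Regressing $Y$ on $X$ alone targets $1-v_X/v$. By Proposition~\ref{prop:spec}, this exceeds $R^2$
by $\Gamma/v\in[0,2\varepsilon_0]$. Over $\Pcal$, our estimator with $n=0$ halves the bound
$2\varepsilon_0$, and each further tie in the chain multiplies it by $q^2$. For $f_0$, by
contrast, the uni-modality regression is already asymptotically minimax over $\Pcal$ when
$m=o(d)$.

\subsection{Inference through a confidence band}

Apply Theorem~\ref{thm:f}(b) to the center of a band that covers $f_0$ with probability
$1-\alpha-o(1)$ uniformly over $\Pcal_B$. For some laws in the class, its largest half-width is at
least $c_0^{1/2}$ with probability at least $1-\alpha-o(1)$. This does not contradict
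\citet{DaiLi}, whose rate conditions are not available here. It shows that a shrinking band for
$f_0$ is not necessary for accurate inference on $R^2$.

\subsection{Two-way fixed effects estimation}

Least squares and its leave-out correction \citep{KSS} compare primary levels that are connected
by ties. The expected fraction of primary levels connected to any other is at most $1/\lambda$.
Another approach groups the levels by their outcome distributions \citep{BLM}. In the Gaussian
model behind our lower bounds, a single outcome is independent of the label of its primary level,
so this grouping has no signal to use. In the same construction,
$\Var f_0(X)/\Var(Y)=-R^2+O_p(d^{-1/2})$ by Lemma~\ref{lem:real}. Hence the lower bounds of
Theorems~\ref{thm:stair} and~\ref{thm:rate} also hold for this ratio, the usual variance share of
firm effects.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
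\section{Discussion}
\label{sec:disc}

\textbf{(A) What limits inference on $R^2$.} In our model, the limit is set by the length of the
chains of ties in the sample, and $g_0$ is never estimated. For known noise variance and an
accuracy strictly between $\varepsilon_n$ and $\varepsilon_{n-1}$, the critical sample size within
\eqref{eq:regime} is of order $(Md^{1-1/n})^{1/2}$. This is polynomially smaller than the size
$(Md)^{1/2}$ below which $f_0$ cannot be estimated. Our least favorable laws have $R^2\le0$ in the
limit, but the difficulty is not tied to that sign. Adding a known function of $X$ to $Y$ changes
neither $\Gamma$ nor the information in the sample.

\textbf{(B) What is not covered.} The lower bounds apply to any model that contains ours. The
upper bounds use discrete modalities with known uniform marginals, and we do not claim the same
constants otherwise. At a jump $m\asymp d^{1-1/n}$, Theorem~\ref{thm:stair} only places the risk
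between the two adjacent steps. We have not found the rate for $m=d^{1-o(1)}$ without (C4), nor
the sharp behavior for $m\asymp d$. The results are asymptotic, and we make no claim that
\eqref{eq:md} can be computed efficiently.

\newpage
\appendix
\section{Proofs}

We use two classical facts from approximation theory. The first is Chebyshev's formula
\citep{Achieser}: for $c>1$, the best uniform approximation of $(c-y)^{-1}$ on $[-1,1]$ by
polynomials of degree at most $n$ has error $(c-\sqrt{c^2-1})^n/(c^2-1)$. Put $u=\rho^2(1+y)/2$
and $c=2/\rho^2-1$. Then $1-u=\rho^2(c-y)/2$ and $c-\sqrt{c^2-1}=q^2$. Since
$\psi(u)=(1-u)^{-1}-1$,
\begin{equation}\label{eq:cheb}
E_n([0,\rho^2])=\frac{\rho^2q^{2n}}{2(1-\rho^2)} .
\end{equation}
The second is the dual form of the alternation theorem \citep[Chapter 3]{Cheney}. Let
$\Omega\subset\R$ be compact and infinite, and let $\psi$ be continuous on $\Omega$. Then there
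are probability measures $\pi_0,\pi_1$, supported together on at most $n+2$ points of $\Omega$,
such that
\begin{equation}\label{eq:dual}
\int u^j\,d\pi_0=\int u^j\,d\pi_1\quad(0\le j\le n),\qquad
\int\psi\,d(\pi_1-\pi_0)=2E_n(\Omega).
\end{equation}

\subsection{Proof of Proposition \ref{prop:spec}}

\begin{proof}
We have $Y-\Pi_XY=(I-\Pi_X)g_0+U$. Hence $v_X=\langle g_0,(I-A)g_0\rangle+\Var(U)$, which gives
the total mass of $\nu_P$. Next, $\Gamma=\langle g_0,Ag_0\rangle=\int\psi\,d\nu_P$, and
$\E\{Y-f_0(X)\}^2=\|g_0\|^2+\Var(U)=v_X+\Gamma$. Finally, $\Pi_Z(I-\Pi_X)Y=(I-A)g_0$, so
\[
a_j=\big\langle(I-\Pi_X)Y,\ \Pi_Z(\Pi_X\Pi_Z)^j(I-\Pi_X)Y\big\rangle
=\big\langle(I-A)g_0,A^j(I-A)g_0\big\rangle,
\]
which equals $\int(1-u)u^j\,d\nu_P$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}

\begin{proof}
For complex $\zeta$, define
\[
\Phi_P(\zeta)=\int\frac{\zeta u(1-u)}{(1-\zeta u)^2}\,d\nu_P(u),\qquad
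\Theta_P(\zeta)=\prod_i(1-\zeta\xi_i)^2 .
\]
Then $\Phi_P(1)=\Gamma(P)$, and the Taylor series of $\Phi_P$ at zero is $\sum_jja_j(P)\zeta^j$.
The measure $\nu_P$ sits on the $\xi_i$ and has mass at most one. So multiplying by the squared
Fredholm determinant $\Theta_P$ clears the poles, and
$|\Theta_P\Phi_P(\zeta)|\le|\zeta|e^{2B|\zeta|}$. Also $|\Theta_P(\zeta)|\le e^{2B|\zeta|}$.

Consider the polynomial $H=\Theta_P\Theta_{P'}(\Phi_P-\Phi_{P'})=\sum_jH_j\zeta^j$. On
$|\zeta|=n$ we have $|H|\le2ne^{4Bn}$. Cauchy's estimate then gives
$\sum_{j\ge n}|H_j|\le4e^{4Bn}n^{1-n}$. The absolute values of the coefficients of
$\Theta_P\Theta_{P'}$ sum to at most $e^{4B}$, so
\[
\sum_{j<n}|H_j|\le e^{4B}\sum_{j<n}j\,|a_j(P)-a_j(P')| .
\]
Finally, $H(1)=\Theta_P(1)\Theta_{P'}(1)\{\Gamma(P)-\Gamma(P')\}$. The inequality
$1-\xi\ge e^{-\xi/(1-\xi)}$ gives $\Theta_P(1)\Theta_{P'}(1)\ge e^{-4B/(1-\rho^2)}$, and the claim
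follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:var}}

\begin{proof}
By (C1), $\ell_X$ and $\ell_Z$ are the integral kernels of $\Pi_X$ and $\Pi_Z$ with respect to
$P$. Thus $\E\widehat\mu(w)=\langle Y^\tau,\Pi_{w_1}\cdots\Pi_{w_{k-1}}Y^\tau\rangle$. By (C2), the
bias is at most $2\|Y\|\|Y-Y^\tau\|\le Ce^{-\tau/4}$. Also
$1+\chi^2(P)=\tr(\Pi_X\Pi_Z)\le\tr\Pi_X=d$. We bound the variance in three steps.

\medskip\noindent
\textbf{Step 1: Overlap patterns}. Expand $\E\widehat\mu(w)^2$ over pairs of index tuples.
Disjoint pairs contribute at most $\{\E\widehat\mu(w)\}^2$. Any other pair has a \emph{pattern},
namely a matching of $r\ge1$ positions of the second tuple with positions of the first. There are
at most $(k+1)^k$ patterns, and each is realized by $(N)_{2k-r}$ pairs. Since
$(N)_{2k-r}/(N)_k^2\le(N-k)^{-r}\le2^kN^{-r}$,
\[
\Var\widehat\mu(w)\le2^k\tau^4\sum_{\text{patterns}}N^{-r}\,\E(LL'),
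\]
where $L$ and $L'$ are the products of the kernels $\ell$ along the two tuples.

\medskip\noindent
\textbf{Step 2: A bound for every pattern}. Integrate out the unmatched observations of the
second tuple. Those before the first matched position and after the last contribute one. Each
pair of successive matched positions contributes a factor $\Lambda(O_a,O_b)$. Here $a,b$ are their
partners in the first tuple, and $\Lambda$ is the kernel of the product of projections along the
subword between the two positions. There are $r-1$ such factors.

If the subword contains $X$, then $0\le\Lambda\le d$, because $\ell_X\le d$ and both kernels
integrate to one in each argument. Otherwise the subword is the single letter $Z$, and
$\Lambda\le M$. Suppose $j$ factors are of the second kind. Then $j\le n$, and $2j\le r$ because
$w$ alternates. Since $\E L=1$, $d\le N$ and $\lambda\ge1$,
\begin{equation}\label{eq:pattern}
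N^{-r}\E(LL')\le N^{-r}M^jd^{\,r-1-j}=\frac{\lambda^j}{d}\Big(\frac dN\Big)^{r-2j}
\le\frac{\lambda^n}{d}.
\end{equation}

\medskip\noindent
\textbf{Step 3: A gain for most patterns}. Under the probability law $L\,dP^{\otimes k}$, the pair
$(O_a,O_b)$ has density $\Lambda'$ with respect to $P\otimes P$, where $\Lambda'$ is the kernel of
the subword of the first tuple read from $a$ to $b$. Call a factor \emph{tight} if the two
subwords are the same single letter. If all factors are tight, the pattern matches an interval of
positions with an interval, in the same or the reverse order. There are at most $2k^3$ such
patterns.

For a factor that is not tight, the two subwords together contain both letters. By idempotence of
the projections and cyclicity of the trace, its expectation under $L\,dP^{\otimes k}$ is
\[
\iint\Lambda\Lambda'\,dP\,dP=\tr\{(\Pi_X\Pi_Z)^h\}=1+\sum_i\xi_i^h\le1+\chi^2(P)
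\]
for some $h\ge1$. In Step 2 this factor was bounded by $d$ or by $M\ge d$. Bounding the other
factors as before, we may therefore multiply \eqref{eq:pattern} by $\{1+\chi^2(P)\}/d$. Summing
over the patterns proves the result.
\end{proof}

\subsection{The least favorable laws}

Fix $c\in(0,1-\sigma^2)$. Let $u_1,\ldots,u_J\in[0,1)$ be distinct, and let $\nu$ be a measure of
total mass $c$ on $\{u_1,\ldots,u_J,1\}$. Write $a_j(\nu)=\int(1-u)u^j\,d\nu$.

Let $(S,T)\in\R^J\times\R^J$ have independent coordinate pairs, the $l$th being standard bivariate
normal with correlation $\sqrt{u_l}$. Let $\gamma$ be the standard normal law on $\R^J$, and let
$K(s,t)$ be the density of $(S,T)$ with respect to $\gamma\otimes\gamma$. It integrates to one in
each argument. By Mehler's formula, $K-1=\sum_{\beta\ne0}u^{\beta/2}h_\beta(s)h_\beta(t)$, where
$\beta$ is a multi-index and the $h_\beta$ are the orthonormal Hermite polynomials. So $K-1$ has
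operator norm $\max_l\sqrt{u_l}$ and squared Hilbert--Schmidt norm
\[
B_*=\prod_l(1-u_l)^{-1}-1 .
\]
Put $b_l=\{\nu(\{u_l\})/(1-u_l)\}^{1/2}$ and
\[
F(s)=-\sum_lb_l\sqrt{u_l}\,s_l,\qquad G(t)=\sum_lb_lt_l,\qquad
U\sim\mathcal N\big(0,\sigma^2+\nu(\{1\})\big),
\]
with $U$ independent of $(S,T)$. Then $F(S)+G(T)$ is independent of $S$, and
\begin{equation}\label{eq:gauss}
\Var(F+G+U)=\sigma^2+c,\quad \Var F=\int\psi\,d\nu,\quad
\Var(G+U)=\sigma^2+c+\int\psi\,d\nu .
\end{equation}

We next define a reference measure $Q_\nu$. Draw the $N$ pairs $(X_i,Z_i)$ independently and
uniformly from $[d]\times[M]$. View them as the edges of a bipartite multigraph, whose vertices
are all the primary levels and the observed auxiliary levels. Discard the draw if the graph has a
cycle, where a repeated edge counts as a cycle. On a forest, draw vertex labels $S_x,T_z$ with
density $\prod_iK(S_{X_i},T_{Z_i})$ with respect to the product of copies of $\gamma$. Removing
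leaves one at a time shows that this is a probability density. The labels form a centered
Gaussian Markov field with marginals $\gamma$, independent across components. The $l$th
coordinates of labels at distance $h$ have correlation $u_l^{h/2}$. Finally, set
$Y_i=F(S_{X_i})+G(T_{Z_i})+U_i$ with independent copies $U_i$ of $U$.

Under the uniform draw, the expected number of sequences of $2j$ distinct observations that are
tied according to $w^{(j-1)}$ is at most
\begin{equation}\label{eq:count}
N^{2j}M^{-j}d^{\,1-j}=d\lambda^{-j}.
\end{equation}
Closing such a sequence into a cycle costs a further factor $1/d$. Hence $Q_\nu$ has total mass at
least $1-\sum_{j\ge1}\lambda^{-j}$, which tends to one if $\lambda\to\infty$.

\begin{lemma}\label{lem:close}
If $\nu_0$ and $\nu_1$ both have mass $c$, the total variation distance between the laws of the
sample under $Q_{\nu_0}$ and $Q_{\nu_1}$ is at most $\sigma^{-2}\mathcal I^{1/2}$, where
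\[
\mathcal I=\sum_{j\ge0}d\lambda^{-(j+1)}\{a_j(\nu_0)-a_j(\nu_1)\}^2 .
\]
\end{lemma}

\begin{proof}
The design has the same law under both measures. Given a forest, the outcome vector is centered
Gaussian with a covariance matrix $\Sigma_\nu\succeq\sigma^2I$ whose diagonal is $\sigma^2+c$.
Outcomes in different components are independent.

Take two distinct edges in one component. The signal on an edge $(x,z)$ is
$\sum_lb_l(T_{z,l}-\sqrt{u_l}S_{x,l})$. It is uncorrelated with $S_x$ and with every label reached
from this edge through $x$. So the covariance vanishes unless the path between the two edges
leaves each of them through its auxiliary vertex. In that case these two vertices are at distance
$2j$ for some $j\ge0$, and the two edges are the ends of a sequence tied according to $w^{(j)}$.
The covariance is then $\sum_lb_l^2(1-u_l)^2u_l^j=a_j(\nu)$.

By \eqref{eq:count}, the integral of $\|\Sigma_{\nu_0}-\Sigma_{\nu_1}\|_F^2$ over the forests is at
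most $\mathcal I$. The symmetrized Kullback--Leibler divergence between the two normal laws is
\[
\tfrac12\tr\big\{\Sigma_{\nu_0}^{-1}(\Sigma_{\nu_1}-\Sigma_{\nu_0})
\Sigma_{\nu_1}^{-1}(\Sigma_{\nu_1}-\Sigma_{\nu_0})\big\}
\le\frac{\|\Sigma_{\nu_0}-\Sigma_{\nu_1}\|_F^2}{2\sigma^4}.
\]
The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

The measure $Q_\nu$ is not defined by independent sampling from a law in our model. The next
lemma shows that it is close to a mixture of such laws. In its proof, constants may also depend
on the fixed atoms.

\begin{lemma}\label{lem:real}
Suppose \eqref{eq:regime} holds and $\lambda\to\infty$. Suppose that either $u_1,\ldots,u_J$ are
fixed, or $\sum_lu_l\to0$. There is a random law $P$ of the form \eqref{eq:model}, with
$\Var(U)=\sigma^2+\nu(\{1\})$, and there are random labels $S_1,\ldots,S_d$, such that:
\begin{enumerate}
\item[(i)] With probability tending to one, $X$ and $Z$ are uniform and (C2) holds. Moreover,
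$\rho(P)^2\le\max_lu_l+o_p(1)$ and $\chi^2(P)\le B_*+o_p(1)$.
\item[(ii)] Both $-R^2(P)$ and $\Var f_0(X)/\Var(Y)$ equal
$(\sigma^2+c)^{-1}\int\psi\,d\nu+O_p(d^{-1/2})$. Also $f_0(x)-F(S_x)$ is a constant of order
$O_p(d^{-1/2})$.
\item[(iii)] The joint law of $(S_x)_{x\in[d]}$ and of $N$ independent draws from $P$ is within
$o(1)$ in total variation of their law under $Q_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $B_*$ is bounded and $\max_lu_l$ is bounded away from one. Write $\avg$ for a
uniform average over levels. There are five steps.

\medskip\noindent
\textbf{Step 1: A preliminary law}. Draw $S_1,\ldots,S_d$ independently from $\gamma$, and let
$D(t)=\avg_xK(S_x,t)$. Given these labels, draw $T_1,\ldots,T_M$ independently from the
probability law $D\,d\gamma$. Define
\[
W(x,z)=\frac{K(S_x,T_z)}{D(T_z)}\in[0,d],\qquad \widetilde P(X=x,Z=z)=\frac{W(x,z)}{dM}.
\]
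Let $Y=F(S_X)+G(T_Z)+U$, and move the constant $\avg_zG(T_z)$ into $f_0$. Since $\avg_xW(x,z)=1$,
the variable $Z$ is uniform. Also $\widetilde P(X=x)=(1+r_x)/d$, where $r_x=\avg_zW(x,z)-1$.

\medskip\noindent
\textbf{Step 2: Bounding the dependence}. Regard $W-1$ as a kernel for the uniform measures on
$[d]$ and $[M]$. Then
\[
\E\|W-1\|_{\HS}^2=\E\int\frac{\avg_x\{K(S_x,t)-D(t)\}^2}{D(t)}\,d\gamma(t).
\]
Where $D\ge1/2$, the integrand is at most $2\avg_x\{K(S_x,t)-1\}^2$. Where $D<1/2$, it is at most
$d/2$, and this set has expected $\gamma$-measure at most $4B_*/d$ by Chebyshev's inequality. Thus
\begin{equation}\label{eq:hs}
\E\|W-1\|_{\HS}^2\le4B_* .
\end{equation}
We claim that, for both the operator norm and the Hilbert--Schmidt norm,
\begin{equation}\label{eq:norm}
\|W-1\|\le\|K-1\|+o_p(1).
\end{equation}
If $\sum_lu_l\to0$, this follows from \eqref{eq:hs}. For fixed atoms we use a finite-rank
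approximation, as in \citet{KG}. Fix $\eta\in(0,1/2)$, and call $z$ good if $|D(T_z)-1|\le\eta$.
We have $K\in L^a(\gamma\otimes\gamma)$ whenever $(a-1)\max_l\sqrt{u_l}<1$, and so for some $a>2$.
The Marcinkiewicz--Zygmund inequality gives $\E\int|D-1|^ad\gamma=O(d^{-a/2})$. The columns that
are not good therefore contribute at most
\[
d\,\E\int D\,1\{|D-1|>\eta\}\,d\gamma=O(d^{1-a/2})=o(1)
\]
to $\E\|W-1\|^2_{\HS}$.

Let $K_\eta$ be a finite partial sum of the Mehler series with $\|K-1-K_\eta\|_{\HS}\le\eta$. On
the good columns, $W-1-K_\eta=(K-1-K_\eta)+K(1/D-1)$, and the density of $T_z$ is at most
$1+\eta$. This difference thus has expected squared Hilbert--Schmidt norm at most $C\eta^2$. Now
consider the finitely many $h_\beta$ that occur in $K_\eta$. Their empirical Gram matrix over the
$S_x$ is $I+o_p(1)$. The Gram matrix of the functions $h_\beta(T_z)1\{z\text{ good}\}$ is at most
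$(1+\eta)I+o_p(1)$, by Chebyshev's inequality given the $S_x$. Hence the kernel
$K_\eta(S_x,T_z)1\{z\text{ good}\}$ has norm at most $(1+\eta)^{1/2}\|K-1\|+o_p(1)$. As $\eta$ is
arbitrary, \eqref{eq:norm} follows.

\medskip\noindent
\textbf{Step 3: Balancing the primary modality}. Given the labels $(S_x)$, the variables
$W(x,1),\ldots,W(x,M)$ are independent, lie in $[0,d]$, and have mean one. By \eqref{eq:regime},
$M\ge d(\log d)^4$. Chernoff's bound and \eqref{eq:hs} give
\[
\max_x|r_x|=O_p\{(d\log d/M)^{1/2}\}=o_p(1/\log d),\qquad \E\avg_xr_x^2\le4B_*/M .
\]
For functions $\varphi(X)$ and $\omega(Z)$ centered under $\widetilde P$, the covariance is
$\avg_{x,z}(W-1)\varphi\omega$. Thus
$\rho(\widetilde P)\le(1-\max_x|r_x|)^{-1/2}\|W-1\|_{\mathrm{op}}$. By \eqref{eq:norm}, this is
below a fixed $\rho_1<1$ with probability tending to one. We work on that event, and assume also
that $\max_x|r_x|\le1/2$.

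Let $\widetilde A\varphi=\widetilde\E[\widetilde\E\{\varphi(X)\mid Z\}\mid X]$, where
$\widetilde\E$ refers to $\widetilde P$. The function $\varphi_0(x)=-r_x/(1+r_x)$ is centered under
$\widetilde P$. Put
\[
\varphi=\sum_{j\ge0}\widetilde A^j\varphi_0,\qquad
h(X,Z)=\varphi(X)-\widetilde\E\{\varphi(X)\mid Z\}.
\]
The operator $\widetilde A$ is Markov, and it contracts centered functions by $\rho_1^2$ in
$L^2(\widetilde P)$. Therefore
$\|\widetilde A^j\varphi_0\|_\infty\le\min(1,\sqrt{2d}\,\rho_1^{2j})\|\varphi_0\|_\infty$. It
follows that
\[
\|h\|_\infty\le C\log d\,\max_x|r_x|=o_p(1),\qquad
\widetilde\E h^2\le\widetilde\E\varphi^2\le C\avg_xr_x^2=O_p(1/M).
\]
Define $dP=(1+h)\,d\widetilde P$ when these events hold and $\|h\|_\infty<1$. Otherwise put
$P=\widetilde P$. The conditional law of $Y$ given $(X,Z)$ is unchanged. Since
$\widetilde\E(h\mid Z)=0$ and $\widetilde\E(h\mid X)=\varphi_0$, the corrected law has uniform
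marginals. Also $\|Wh\|_{\HS}\le\|h\|_\infty\|W\|_{\HS}=o_p(1)$. With uniform marginals, $\rho(P)$
and $\chi^2(P)^{1/2}$ are the operator and Hilbert--Schmidt norms of $W(1+h)-1$. So
\eqref{eq:norm} gives the two bounds in (i).

\medskip\noindent
\textbf{Step 4: Population moments}. Let $\phi(s,t)$ satisfy $\E\phi(S,T)^2\le C$. Given the
labels $(S_x)$, the quantity $\widetilde\E\phi=\avg_z\avg_xW(x,z)\phi(S_x,T_z)$ is an average of
$M$ independent terms. Its conditional mean is $\avg_x\E\{\phi(S,T)\mid S=S_x\}$. By Jensen's
inequality, its expected conditional variance is at most $\E\phi(S,T)^2/M$. Hence
$\widetilde\E\phi=\E\phi(S,T)+O_p(d^{-1/2})$. In addition,
\[
|\E_P\phi-\widetilde\E\phi|\le(\widetilde\E h^2\,\widetilde\E\phi^2)^{1/2}=O_p(M^{-1/2}).
\]
Apply this to $F$, $G$, $F+G$, their squares, and $\E_Ue^{|F+G+U|}$. Then \eqref{eq:gauss} gives
(ii). It also gives (C2) with probability tending to one, because $\sigma^2+c<1$, and a centered
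normal variable $Y$ with variance below one has $\E e^{|Y|}\le2e^{1/2}<4$.

\medskip\noindent
\textbf{Step 5: Comparing the likelihoods}. The Kullback--Leibler divergence of $P^{\otimes N}$
from $\widetilde P^{\otimes N}$ is at most $N\widetilde\E h^2=O_p(N/M)=o_p(1)$. So it suffices to
prove (iii) for $\widetilde P$. Let $N_z$ be the number of observations with $Z_i=z$. With respect
to the uniform design and independent standard normal labels, the design, the labels $S_x$, and
the labels $T_z$ of the observed levels have joint density
\[
\prod_{i=1}^NK(S_{X_i},T_{Z_i})\prod_{z:N_z\ge1}D(T_z)^{1-N_z}.
\]
On a forest, the first product is the density of $Q_\nu$. Since $\log D\le D-1$, the second is at
least $e^{-\Xi}$, where
\[
\Xi=\frac1d\sum_{z:N_z\ge1}\ \sum_{x\in[d]}(N_z-1)\{K(S_x,T_z)-1\}.
\]
The outcomes have the same conditional law in both experiments, and $Q_\nu$ has mass $1-o(1)$. It
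is therefore enough to show that $\Xi\to0$ in $Q_\nu$-measure.

For a component $\mathcal T$ of the forest, let $|\mathcal T|$ be its number of primary levels.
Counting edges in a tree gives $\sum_{z\in\mathcal T}(N_z-1)=|\mathcal T|-1$. Put
$\vartheta=d^{-1}\sum_{\mathcal T}|\mathcal T|(|\mathcal T|-1)$. Every ordered pair of distinct
connected primary levels determines a sequence counted in \eqref{eq:count}, so
\begin{equation}\label{eq:theta}
\int\vartheta\,dQ_\nu\le\sum_{j\ge1}\lambda^{-j}\to0 .
\end{equation}
Condition on the forest. If $x$ and $z$ lie in one component, the coordinate correlations of
$(S_x,T_z)$ are at most $\sqrt{u_l}$. Their density then has squared
$L^2(\gamma\otimes\gamma)$-norm at most $1+B_*$, so $\E|K(S_x,T_z)-1|\le1+B_*$ by the
Cauchy--Schwarz inequality. The sum of these terms of $\Xi$ has expected absolute value at most
$(1+B_*)\vartheta$.

For $\mathcal T\ne\mathcal T'$, let $\Xi_{\mathcal T,\mathcal T'}$ collect the terms with
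$z\in\mathcal T$ and $x\in\mathcal T'$. It has mean zero given the labels of either component, and
its $L^2$-norm is at most $d^{-1}B_*^{1/2}(|\mathcal T|-1)|\mathcal T'|$. Terms from different
unordered pairs of components are uncorrelated. Their sum therefore has second moment at most
\[
\frac{2B_*}{d^2}\sum_{\mathcal T}(|\mathcal T|-1)^2\sum_{\mathcal T'}|\mathcal T'|^2
\le2B_*\vartheta(1+\vartheta).
\]
Together with \eqref{eq:theta}, this proves (iii).
\end{proof}

We record how the two lemmas are combined. Let $\nu_0,\nu_1$ have mass $c$ and satisfy the
conditions of Lemma~\ref{lem:real}. Put $R_i^2=-(\sigma^2+c)^{-1}\int\psi\,d\nu_i$ and
$\Delta=|R_0^2-R_1^2|$. Suppose that $\mathcal I\to0$, that $\Delta\sqrt d\to\infty$, and that both
random laws lie in a class $\mathcal C$ with probability tending to one. Then
\begin{equation}\label{eq:lecam}
\Rcal(\mathcal C)\ge\{1-o(1)\}\,\Delta/2 .
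\end{equation}
Indeed, the two mixture laws of the sample are at total variation distance $o(1)$. For any
estimator, the losses $\min(|\widehat R^2-R_i^2|,\Delta)$, $i=0,1$, sum to at least $\Delta$. Their
expectations under the respective mixtures thus sum to at least $\{1-o(1)\}\Delta$. By
Lemma~\ref{lem:real}(ii), each expectation is at most the maximal risk over $\mathcal C$ plus
$o(\Delta)$.

\subsection{Proof of Theorem \ref{thm:stair}}

\begin{proof}
We treat $\Pcal$ and $\Pcal'$ together, each with its set $\Omega$. By \eqref{eq:cheb}, the claimed
limit is $(1-\sigma^2)E_n(\Omega)$ in both cases.

\medskip\noindent
\textbf{Step 1: Upper bound}. Let $\bar\nu$ be $\nu_P$ plus an atom of mass $\Var(U)-\sigma^2$ at
one. It is supported on $\Omega$, has mass $v_X-\sigma^2$, and satisfies
$\int\psi\,d\bar\nu=\Gamma$. By Proposition~\ref{prop:spec}, the population version of
\eqref{eq:poly} is $\bar\Gamma=\int p\,d\bar\nu$. Since $v_X\le v\le1$,
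\[
\frac{|\bar\Gamma-\Gamma|}{v}\le E_n(\Omega)\frac{v_X-\sigma^2}{v}\le(1-\sigma^2)E_n(\Omega).
\]
The words used by the estimator have at most $n$ letters $Z$, and $k\le2n+2$. By
Proposition~\ref{prop:var} and (C2), the errors $\widehat\Gamma-\bar\Gamma$, $\widehat v_X-v_X$ and
$\widehat v-v$ tend to zero in mean square, uniformly over the class. Since
$\widehat v\ge\sigma^2$,
\begin{equation}\label{eq:upper}
\sup_P\E_P\big\{|\widehat R^2-R^2|-(1-\sigma^2)E_n(\Omega)\big\}_+\to0 .
\end{equation}

\medskip\noindent
\textbf{Step 2: Lower bound}. Fix $\rho_0\in(0,\rho)$, and let $\Omega_0$ be $\Omega$ with $\rho$
replaced by $\rho_0$. Take $\pi_0,\pi_1$ from \eqref{eq:dual} on $\Omega_0$, and let
$\nu_i=c\pi_i$. Then $a_j(\nu_0)=a_j(\nu_1)$ for $j<n$, and every $a_j(\nu_i)$ lies in $[0,1]$. The
hypothesis of (b) implies $\lambda\to\infty$, so $\mathcal I\le2d\lambda^{-(n+1)}\to0$. By
Lemma~\ref{lem:real}(i), both random laws lie in the class with probability tending to one. Thus
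\eqref{eq:lecam} gives the lower bound $cE_n(\Omega_0)/(\sigma^2+c)$ in the limit.

Now let $c\uparrow1-\sigma^2$ and $\rho_0\uparrow\rho$. Then $E_n(\Omega_0)\uparrow E_n(\Omega)$.
To see this, note that the optimal polynomials are bounded on $[0,\rho^2/2]$, and so have a
convergent subsequence. By continuity, the limit polynomial has error at most
$\lim E_n(\Omega_0)$ on $\Omega$. This proves (b). Substituting $\lambda=d/m$ gives
\eqref{eq:window}.

\medskip\noindent
\textbf{Step 3: Comparing the two limits}. Clearly $\varepsilon_n\le\varepsilon'_n$, with equality
for $n=0$. In the variable $y=2u/\rho^2-1$, the $j$th Chebyshev coefficient of $(c_1-y)^{-1}$ is
$2(c_1-\sqrt{c_1^2-1})^j/\sqrt{c_1^2-1}$ for $j\ge1$. Differentiating in $c_1$ at
$c_1=2/\rho^2-1$ shows that the coefficients of $u/(1-u)^2=(1-u)^{-2}-(1-u)^{-1}$ are at most
$C(j+1)q^{2j}$ in absolute value. For $n\ge1$, truncate this series at degree $n-1$ and multiply by
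$1-u$. The resulting polynomial vanishes at one, and is within $C(n+1)q^{2n}$ of $\psi$ on
$[0,\rho^2]$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ci}}

\begin{proof}
(a) If $\lambda=d^{o(1)}$, Theorem~\ref{thm:stair}(a) applies for every $n$. So the risk over the
largest class $\Pcal'$ tends to zero. Otherwise $\lambda^{n+1}/d\to\infty$ along a subsequence, for
some $n$. In Step 2 above, take $\Omega_0=[0,\rho_0^2]$ with $\rho_0$ so small that
$(1-\rho_0^2)^{-(n+2)}-1<B$. The random laws then lie in the smallest class $\Pcal_B$ with
probability tending to one, and \eqref{eq:lecam} gives a positive lower bound.

(b) By \eqref{eq:upper}, the interval $\widehat R^2\pm(\varepsilon_n+\eta)$ has uniform coverage
tending to one for every $\eta>0$. Conversely, suppose the length is at most
$L_0<2\varepsilon_n$. In Step 2 above, choose $c$ and $\rho_0$ so that $\Delta>L_0$. For $i=0,1$,
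consider the event that the interval comes within $(\Delta-L_0)/3$ of $R_i^2$. The two events are
disjoint, and each has probability at least $1-\alpha-o(1)$ under its own mixture. The mixtures
are at distance $o(1)$, so $2(1-\alpha)\le1$, a contradiction. The argument for $\Pcal'$ is the
same.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
The choice of $n$ gives $n\sim\log d/\{(2+\kappa)\log\log d\}$. Hence
\[
n^n=d^{1/(2+\kappa)+o(1)},\qquad \lambda^n=d^{\kappa/(2+\kappa)+o(1)},\qquad
(C\log n)^n=d^{o(1)} .
\]

\medskip\noindent
\textbf{Step 1: Upper bound over $\Pcal'_B$}. For $k\le2n+2$ and large $d$, we have
$(k+1)^k\le d$. By Proposition~\ref{prop:var}, every chain moment that we use is estimated with
root mean squared error at most $d^{o(1)}(\lambda^n/d)^{1/2}=d^{-1/(2+\kappa)+o(1)}$. By
\eqref{eq:md},
\[
\sum_{j<n}|a_j(\widehat P)-a_j(P)|\le2\sum_{j<n}|\widehat a_j-a_j(P)|+1/d .
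\]
Proposition~\ref{prop:stable} then yields $\E|\widehat\Gamma-\Gamma|\le d^{-1/(2+\kappa)+o(1)}$.
The upper bound follows from
$|\widehat R^2-R^2|\le C(|\widehat v-v|+|\widehat v_X-v_X|+|\widehat\Gamma-\Gamma|)$.

\medskip\noindent
\textbf{Step 2: Lower bound over $\Pcal_B$}. Let $b=1/(n\log n)$ and $c=(1-\sigma^2)/2$. Take
$\pi_0,\pi_1$ from \eqref{eq:dual} on $[0,b]$, and let $\nu_i=c\pi_i$. The atoms sum to at most
$(n+2)b\to0$. By Lemma~\ref{lem:real}(i), both random laws lie in $\Pcal_B$ with probability
tending to one. The moments $a_j(\nu_i)$ agree for $j<n$, and lie in $[0,b^j]$ for every $j$.
Therefore
\[
\mathcal I\le2d\,(b^2/\lambda)^n=\frac{2d}{(n^2\lambda)^n(\log n)^{2n}}
\le\frac{2}{(\log n)^{2n}}\to0 .
\]
Apply \eqref{eq:cheb} with $b$ in place of $\rho^2$, for which $q^2\ge b/4$. This gives
$\Delta\ge cb\,(b/4)^n=d^{-1/(2+\kappa)+o(1)}$. Since $\kappa>0$, we have
$\Delta\sqrt d\to\infty$, and \eqref{eq:lecam} applies. As $\Pcal_B\subset\Pcal'_B$, the two steps
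prove both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:f}}

\begin{proof}
The estimator $\widehat f_{\mathrm{UR}}$ is unbiased for $\Pi_XY=f_0+\Pi_Xg_0$, and its integrated
variance is at most $(d/N)\E Y^2=o(1)$. Its squared bias is $\Gamma$. By
Proposition~\ref{prop:spec}, $\Gamma\le(1-\sigma^2)\psi(\rho^2)$ over $\Pcal'$. This is the upper
bound in (a).

For the lower bounds, let $\nu$ be a single atom of mass $c$ at a fixed $u_1\in(0,\rho^2)$. Under
$Q_\nu$, at least $d(1-\vartheta)$ primary levels lie in components that contain no other primary
level. For such a level $x$, the outcomes in its component depend only on the noise and on the
innovations $T_z-\sqrt{u_1}S_x$, which are jointly independent of $S_x$. So, given the sample, the
values $F(S_x)$ at these levels are independent $\mathcal N(0,c\psi(u_1))$. A noncentral chi-squared
variable is stochastically larger than the central one. By \eqref{eq:theta}, for every estimator
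and every $\eta>0$, the event
\[
\avg_x\{\widehat f(x)-F(S_x)\}^2\ge c\psi(u_1)-\eta
\]
has $Q_\nu$-measure tending to one. By Lemma~\ref{lem:real}(ii) and (iii), we then have
$\|\widehat f-f_0\|^2\ge c\psi(u_1)-2\eta$ with probability tending to one under the mixture. The
random law lies in $\Pcal$ with probability tending to one. Letting $\eta\downarrow0$,
$c\uparrow1-\sigma^2$ and $u_1\uparrow\rho^2$ proves (a). For (b), choose $u_1$ so that
$B_*=\psi(u_1)<B$, and take $c_0=c\psi(u_1)/2$.
\end{proof}

\end{document}
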